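# How Far Can Adam's Confidence Dependence Be Improved? Sharp Best-Iterate Exponents for Horizon-Length Memory

Claude

*Autonomous unpublished manuscript*

## Abstract

Jin et al. (2026b) study Adam with $\beta_2=1-1/T$ under generalized smoothness and a second-moment noise condition. They bound the average squared gradient norm by $\widetilde{\mathcal O}(\delta^{-1/2}T^{-1/2})$ with probability $1-\delta$, and prove that $\delta^{-1/2}$ is sharp for this average. We determine how far the exponent can be lowered when the goal is to reach one nearly stationary iterate, with the same $\beta_2$ and in any fixed dimension $d\ge4$.

With their calibration, the best iterate has confidence factor exactly $\delta^{-1/3}$. Our main lower bound shows that tuning cannot go below $\delta^{-1/4}$, even for smooth objectives with bounded variance. It covers every initial accumulator and stabilizer. Without momentum it covers every learning-rate rule that depends on past samples, and with fixed momentum it covers deterministic schedules of bounded growth. A small initial accumulator attains $\delta^{-1/4}$ up to a logarithm.

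This barrier is caused by coordinatewise normalization. If all coordinates share one accumulator, a geometric warm-up without momentum attains $\delta^{-1/10}$ up to logarithms on smooth problems with bounded variance. We prove that the exponent $1/10$ is optimal over the same rules.

## 1 Introduction

Adam (Kingma and Ba, 2015) divides each update by a running estimate of the gradient magnitude. A very large stochastic gradient therefore moves the iterate only a bounded distance, but it stays in the denominator and slows every later step. Jin et al. (2026a,b) quantify this effect for $\beta_2=1-1/T$. Under second-moment assumptions they obtain the confidence factor $\delta^{-1/2}$ for the average squared gradient norm, and the second paper gives a matching example.

That example starts at a stationary point, and a rare spike then throws the iterate onto a ramp. It settles the question for the average. It leaves open how reliably Adam *reaches* a nearly stationary point, which is measured by

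$$\mathrm{Best}_T:=\min_{1\le t\le T}\|\nabla f(\theta_t)\|^2 .$$

It also leaves open whether a learning-rate rule can repair the slowdown, for instance by raising the learning rate once the denominator has grown.

We answer both questions. The table gives the factor that multiplies $T^{-1/2}$ in the worst-case $(1-\delta)$-quantile of $\mathrm{Best}_T$. It refers to smooth objectives with bounded variance in a fixed dimension $d\ge4$. Adam-Norm is the variant with one shared accumulator.

| | Constant learning rate, fixed $v_{\rm init},\epsilon$ | Best $v_{\rm init},\epsilon$ and admissible learning-rate rule |
|---|---|---|
| Adam | $\Theta(\delta^{-1/3})$ | $\widetilde\Theta(\delta^{-1/4})$ |
| Adam-Norm | $\Theta(\delta^{-1/3})$ | $\widetilde\Theta(\delta^{-1/10})$ |

Up to logarithms, reaching gradient norm $\gamma$ thus takes $\gamma^{-4}\delta^{-2/3}$, $\gamma^{-4}\delta^{-1/2}$ and $\gamma^{-4}\delta^{-1/5}$ steps in the three regimes.

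**Contributions.** All results use $\beta_2=1-1/T$.

- *The exponent of the existing calibration.* Under the assumptions of Jin et al. (2026b), we prove $\mathrm{Best}_T=\mathcal O(\sqrt d\,\delta^{-1/3}T^{-1/2})$. There is no logarithm, and the learning rate does not depend on $\delta$. For fixed $v_{\rm init}$ and $\epsilon$, no constant learning rate has a better exponent.
- *A barrier for learning-rate rules.* A four-dimensional smooth objective forces $\mathrm{Best}_T=\Omega(\delta^{-1/4}T^{-1/2})$ for every $v_{\rm init}$, every $\epsilon$, and every rule that is admissible in the sense of Section 3.1. A matching upper bound holds up to one logarithm.
- *A separation between the two normalizations.* For smooth objectives with bounded variance, Adam-Norm with $\beta_1=0$ and a deterministic warm-up attains $\widetilde{\mathcal O}(\delta^{-1/10}T^{-1/2})$ in every dimension. A construction with two spikes shows that this exponent is optimal.

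**Organization.** Section 2 covers the closest work and Section 3 the setting. Section 4 presents the results, and Section 5 explains the exponents. Precise statements and full proofs are in the appendices.

## 2 Related Work

The upper bounds of Jin et al. (2026a,b) imply the factor $\delta^{-1/2}$ for $\mathrm{Best}_T$. The second paper addresses a question of Li et al. (2023). We follow their plan of localizing the trajectory, bounding a preconditioned gradient energy, and then removing the preconditioner. The improvement comes from stopping at the first nearly stationary iterate.

Chezhegov et al. (2025) use an early spike to inflate the denominator. They show that Adam and AdaGrad with a constant learning rate need polynomially many steps in $1/\delta$ to make the final function gap small. Proposition 4.1 uses the same mechanism and optimizes the time window of the spike.

Drori and Shamir (2020) prove a best-iterate lower bound for SGD in which noise lifts the iterate to a higher plateau without changing the gradient. We borrow that idea. Their construction spends a new coordinate at each step, so its dimension is $T$. Ours reuses one coordinate through rare jumps between geometrically spaced plateaus. Appendix A discusses further work.

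## 3 Preliminaries

### 3.1 Adam and Adam-Norm

An oracle returns $g_t=\mathsf G(\theta_t;\zeta_t)$, where the $\zeta_t$ are independent. We write $\mathbb E_{t-1}$ for expectation given $\zeta_1,\dots,\zeta_{t-1}$. Fix $T\ge10$, $\beta_1\in[0,1)$, $\beta_2=1-1/T$ and $v_{\rm init},\epsilon>0$. Starting from $m_0=0$ and $v_{0,i}=v_{\rm init}$, the steps $t=1,\dots,T-1$ are

$$
\begin{aligned}
m_t&=\beta_1m_{t-1}+(1-\beta_1)g_t, & v_{t,i}&=\beta_2v_{t-1,i}+(1-\beta_2)q_{t,i}^2,\\
\lambda_{t,i}&=\alpha_t/(\sqrt{v_{t,i}}+\epsilon), & \theta_{t+1}&=\theta_t-\lambda_t\odot m_t .
\end{aligned}
$$

For **Adam**, $q_{t,i}=|g_{t,i}|$ and we put $d_*=d$. For **Adam-Norm**, $q_{t,i}=\|g_t\|$ and we put $d_*=1$. The calibration of Jin et al. (2026b) is Adam with $\alpha_t\equiv\bar\alpha/\sqrt T$ and fixed $v_{\rm init},\epsilon$.

**Learning-rate rules.** A rule producing $\alpha_t>0$ is *admissible with constant $\Gamma$* in either of the following cases.

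- **(R1)** $\beta_1=0$, and $\alpha_t$ is any function of $t,g_1,\dots,g_{t-1}$. Here $\Gamma=1$.
- **(R2)** The schedule is deterministic, and $\sum_{t=s}^{T-1}\beta_1^{t-s}\alpha_t\le\Gamma\alpha_s$ for all $s$.

Condition (R2) holds with $\Gamma=(1-\beta_1)^{-2}$ whenever $\alpha_t/t$ is nonincreasing. This includes linear warm-up followed by any decay. Rules may depend on $T$ and $\delta$.

### 3.2 Analytic Assumptions

The first two upper bounds use the assumptions of Jin et al. (2026b).

**Assumption 3.1.** $f^*=\inf f$ is finite, and $f(\theta_1)-f^*\le\Delta$.

**Assumption 3.2.** $f\in C^1(\mathbb R^d)$. For some $L_0,L_p>0$ and $p\in[0,2)$,
$$\|\nabla f(u)-\nabla f(u')\|\le(L_0+L_p\|\nabla f(u)\|^p)\|u-u'\|\quad\text{if }\|u-u'\|\le1/L_p .$$

**Assumption 3.3.** $\mathbb E_{t-1}g_t=\nabla f(\theta_t)$. For some $A,B,\sigma,\rho_1,\rho_2\ge0$,
$$\mathbb E_{t-1}\|g_t\|^2\le A(f(\theta_t)-f^*)^{\rho_1}+B\|\nabla f(\theta_t)\|^{\rho_2}+\sigma^2 .$$

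The numbers in these assumptions are the *problem constants*. An instance is *classical* if, in addition, $\nabla f$ is $L$-Lipschitz and $\mathbb E_{t-1}\|g_t-\nabla f(\theta_t)\|^2\le\sigma^2$. Let $\mathcal C$ be the set of classical instances with $d=4$, $L=110$, $\sigma^2=7$, $\Delta=3/2$ and identically distributed $\zeta_t$. All our lower bounds use instances in $\mathcal C$. They extend to $d>4$ by adding unused coordinates.

## 4 Results

Order notation hides the problem constants and $\beta_1$. In Theorem 4.1 and Proposition 4.1 it also hides $v_{\rm init}$ and $\epsilon$. Appendix B contains the formal versions.

**Theorem 4.1 (Existing calibration, informal).** *Suppose Assumptions 3.1–3.3 hold, and fix $v_{\rm init},\epsilon$. There is $\bar\alpha\asymp d_*^{-1/2}$ such that, for every $\delta$, both methods with $\alpha_t\equiv\bar\alpha/\sqrt T$ satisfy*
$$\mathrm{Best}_T=\mathcal O\big(\sqrt{d_*}\,\delta^{-1/3}T^{-1/2}\big)\quad\text{with probability at least }1-\delta .$$

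**Theorem 4.2 (Small initial accumulator, informal).** *Suppose Assumptions 3.1–3.3 hold. With $v_{\rm init}=\delta^{1/2}$, $\epsilon\le\delta^{1/4}$ and a suitable constant learning rate, both methods satisfy*
$$\mathrm{Best}_T=\mathcal O\big(d_*^{3/2}\log(e/\delta)\,\delta^{-1/4}T^{-1/2}\big)\quad\text{with probability at least }1-\delta .$$

**Theorem 4.3 (Shared accumulator with warm-up, informal).** *On classical instances in any dimension, Adam-Norm with $\beta_1=0$, $v_{\rm init}=\delta^{1/5}$, $\epsilon\le\delta^{1/10}$ and a suitable learning rate that doubles at regular intervals satisfies*
$$\mathrm{Best}_T=\mathcal O\big(\log^2(e/\delta)\,\delta^{-1/10}T^{-1/2}\big)\quad\text{with probability at least }1-\delta .$$

### 4.1 Rate obstructions

**Proposition 4.1 (Constant learning rates, informal).** *Fix $\beta_1,v_{\rm init},\epsilon$. Let $\delta$ be small and $T\gtrsim\delta^{-2/3}$. For either method and every constant learning rate, some instance in $\mathcal C$ has $\mathrm{Best}_T=\Omega(\delta^{-1/3}T^{-1/2})$ with probability greater than $\delta$.*

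**Proposition 4.2 (All admissible rules, informal).** *Fix $\beta_1,\Gamma$ and let $\delta$ be small. For either method, all $v_{\rm init},\epsilon>0$ and every admissible rule, some instance in $\mathcal C$ has, with probability greater than $\delta$,*
$$
\mathrm{Best}_T=\begin{cases}\Omega(\delta^{-1/4}T^{-1/2})&\text{for Adam, if }T\gtrsim\delta^{-1/2},\\[2pt] \Omega(\delta^{-1/10}T^{-1/2})&\text{for Adam-Norm, if }T\gtrsim\delta^{-1/5}.\end{cases}
$$
*The constants depend only on $\beta_1$ and $\Gamma$.*

The conditions on $T$ only require the stated bounds to be below a constant. The hard oracle depends on the rule, but the objective does not. An (R1) rule may therefore use exact values and gradients of $f$ at the iterates visited so far.

The two methods coincide when $d=1$. By Theorem 4.3, no one-dimensional classical family can prove the exponent $1/4$ against all rules.

## 5 Proof Sketch

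Fix a target gradient norm $\gamma$ and write $\kappa=\gamma^2\sqrt T$. The three exponents correspond to failure probabilities $\kappa^{-3}$, $\kappa^{-4}$ and $\kappa^{-10}$.

### 5.1 Upper Bounds

**The spike must come early.** A spike of size $\kappa\sqrt T$ stalls the calibrated method. Bounded variance allows it probability about $1/(\kappa^2T)$ per step. For the average criterion it may occur at almost any time, which gives $\kappa^{-2}$.

For the best iterate it must occur before the target is reached. This typically takes $T/\kappa$ steps, which gives $\kappa^{-3}$. A small initial accumulator shortens the window to $T/\kappa^2$ steps, which gives $\kappa^{-4}$.

**A self-bounding inequality.** Let $N$ count the steps before the target is reached, and let $S$ be the sum of $\|g_t\|^2$ over these steps. While the trajectory is localized, descent bounds $N$ by an affine function of $\sqrt S$. Conversely, $\mathbb ES\lesssim\mathbb EN$. The first inequality is pathwise, so it survives an exponential change of measure. This lets us bound the probability of losing localization without a logarithmic loss.

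**Warm-up.** Suppose the learning rate doubles at regular intervals and the target has not been reached. Recent steps have then produced descent proportional to the current effective stepsize. With a shared accumulator, that stepsize is therefore bounded by the height available for descent. Normalization also caps each upward jump of this height. A truncated quadratic potential combines the two facts.

### 5.2 Hard Instance

**Shelves.** The objective has slope $\gamma$ in a coordinate $x$. In a second coordinate $y$ it has flat shelves at geometrically growing distances $R$. On shelf $R$ the slope continues for a length $R^2/\gamma$. A large stepsize makes it cheap for the noise to move $y$ to a higher shelf, which lengthens the ramp. This holds off every admissible rule for order $\gamma^{-4}$ steps.

**Coordinatewise normalization.** Suppose the initial denominator is at most constant. A spike of size $\kappa\sqrt T$ during these steps has probability about $\kappa^{-4}$. Afterwards the stepsize in $x$ is about $\kappa$ times smaller than the stepsize in $y$. A learning rate large enough to make progress in $x$ then causes faster climbing in $y$. A large initial denominator is handled by timing the spike according to the learning rate.

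**Shared normalization.** Here the stepsizes are equal, and the oracle must instead reach a shelf with $R\gtrsim\kappa$. This takes a spike of size up to $\kappa^2\sqrt T$, available with probability $\kappa^{-4}$. Normalization would suppress it unless the denominator were already that large. An earlier spike provides such a denominator with probability $\kappa^{-6}$. The product is $\kappa^{-10}$.

## 6 Conclusion

With horizon-length memory, the confidence exponent $1/2$ for the average becomes $1/3$ for the best iterate. Tuning lowers it to $1/4$, and no admissible rule lowers it further in dimension at least four. Sharing the accumulator changes the optimum to $1/10$ on classical instances.

Logarithmic gaps remain in the last two results. Theorem 4.3 is not proved under generalized smoothness or with momentum. The upper bounds guarantee that a good iterate occurs, but do not identify it. The lower bounds do not cover shorter memory, restarts, or learning rates that depend on the current sample.

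## References

- F. Alimisis, R. Islamov, A. Lucchi (2025). Why do we need warm-up? A theoretical perspective. arXiv:2510.03164.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth (2023). Lower bounds for non-convex stochastic optimization. *Mathematical Programming*.
- S. Chezhegov, Y. Klyukin, A. Semenov, A. Beznosikov, A. Gasnikov, S. Horváth, M. Takáč, E. Gorbunov (2025). Clipping improves Adam-Norm and AdaGrad-Norm when the noise is heavy-tailed. *ICML*.
- Y. Drori, O. Shamir (2020). The complexity of finding stationary points with stochastic gradient descent. *ICML*.
- I. Fatkhullin, F. Hübler, G. Lan (2025). Can SGD handle heavy-tailed noise? arXiv:2508.04860.
- S. Ghadimi, G. Lan (2013). Stochastic first- and zeroth-order methods for nonconvex stochastic programming. *SIAM Journal on Optimization*.
- R. Jiang, D. Maladkar, A. Mokhtari (2024). Provable complexity improvement of AdaGrad over SGD. arXiv:2406.04592.
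- R. Jin, Y. Liang, S. Zou (2026a). Why Adam can beat SGD: second-moment normalization yields sharper tails. arXiv:2603.03099.
- R. Jin, D. Cheng, L. Chen, J. Luo, H. Zhou, Y. Zhang (2026b). Adam under generalized smoothness with second-moment-type stochastic gradients. arXiv:2609.37787.
- J. Kim (2026). Second-moment memory in coordinatewise Adam. arXiv:2608.15824.
- D. Kingma, J. Ba (2015). Adam: a method for stochastic optimization. *ICLR*.
- H. Li, A. Rakhlin, A. Jadbabaie (2023). Convergence of Adam under relaxed assumptions. *NeurIPS*.
- Y. Liu, Y. Ge, R. Pan, A. Kang, T. Zhang (2025). Theoretical analysis on how learning rate warmup accelerates convergence. arXiv:2509.07972.
- R. Ward, X. Wu, L. Bottou (2020). AdaGrad stepsizes: sharp convergence over nonconvex landscapes. *JMLR*.
- *When does AdaGrad-Norm converge under heavy-tailed noise?* arXiv:2612.48379.

## A Extended Related Work

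**Lower bounds.** Arjevani et al. (2023) prove the rate $T^{-1/2}$ for all first-order algorithms, at constant confidence and in growing dimension. Jiang et al. (2024) give a one-dimensional bound for SGD with a constant stepsize. Fatkhullin et al. (2025) obtain polynomial confidence dependence for SGD with nonincreasing schedules, using a rare jump onto a ramp. Kim (2026) studies how remembered outliers slow coordinatewise Adam. The preprint arXiv:2612.48379 separates scalar from coordinatewise AdaGrad under heavy-tailed noise. Our separation concerns the confidence exponent at finite variance, after the schedule has been optimized.

**Warm-up and other remedies.** Liu et al. (2025) and Alimisis et al. (2025) explain warm-up through curvature that decreases during training. Theorem 4.3 describes a different benefit, which is present under global smoothness. Logarithmic confidence dependence is available from repeated runs with validation (Ghadimi and Lan, 2013, under light tails) or from clipping (Chezhegov et al., 2025). Both change the algorithm studied here.

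## B Formal Results

Throughout, $T\ge10$, $0<\delta<1$, $\ell=\log(e/\delta)$ and $\kappa=\gamma^2\sqrt T$. The letters $c,C$ denote positive constants that may change from line to line.

### B.1 Convergence bounds

Constants here depend only on the problem constants and $\beta_1$, unless stated otherwise. The number $a_\delta$ is defined in (C.7).

**Theorem B.1.** *Suppose Assumptions 3.1–3.3 hold. Let $\alpha_t\equiv\bar\alpha/\sqrt T$ with $0<\bar\alpha\le c/\sqrt{d_*}$. For both methods and every $\gamma>0$,*
$$\mathbb P(\mathrm{Best}_T\ge\gamma^2)\le C(\bar\alpha\kappa)^{-3},$$
*where $C$ may also depend on $v_{\rm init}$ and $\epsilon$.*

**Theorem B.2.** *Suppose Assumptions 3.1–3.3 hold. Let $v_{\rm init}=\delta^{1/2}$, $0<\epsilon\le\delta^{1/4}$ and $\alpha_t\equiv a_\delta/\sqrt T$. For both methods,*
$$\mathbb P\big(\mathrm{Best}_T\ge Cd_*^{3/2}\ell\,\delta^{-1/4}T^{-1/2}\big)\le\delta .$$

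**Theorem B.3.** *There is $C_*$, depending only on $L,\sigma,\Delta$, with the following property. Put*
$$\kappa=C_*\ell^2\delta^{-1/10},\qquad J=\lceil7\log_2\kappa\rceil,\qquad n_0=\max\{1,\lfloor(T-1)/J\rfloor\}.$$
*Run Adam-Norm on a classical instance with $\beta_1=0$, $v_{\rm init}=\delta^{1/5}$, $0<\epsilon\le\delta^{1/10}$ and $\alpha_t=2^{\lceil t/n_0\rceil-1}a_\delta/\sqrt T$. Then $\mathbb P(\mathrm{Best}_T\ge\kappa/\sqrt T)\le\delta$.*

### B.2 Lower bounds

**Proposition B.1.** *There are $c,\gamma_0>0$, depending only on $\beta_1,v_{\rm init},\epsilon$, with the following property. Let $\gamma\le\gamma_0$ and $\kappa\ge1$. For either method and every constant learning rate, some instance in $\mathcal C$ satisfies $\mathbb P(\mathrm{Best}_T=\gamma^2)\ge c\kappa^{-3}$.*

**Proposition B.2.** *There are $c,\gamma_0>0$, depending only on $\beta_1,\Gamma$, with the following property. Let $\gamma\le\gamma_0$ and $\kappa\ge1$. For either method, all $v_{\rm init},\epsilon>0$ and every admissible rule with constant $\Gamma$, some instance in $\mathcal C$ satisfies*
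$$\mathbb P(\mathrm{Best}_T=\gamma^2)\ge\begin{cases}c\kappa^{-4}&\text{for Adam},\\ c\kappa^{-10}&\text{for Adam-Norm}.\end{cases}$$

Propositions 4.1 and 4.2 follow by choosing $\kappa$ so that the right side equals $2\delta$.

## C Accumulator and martingale tools

We rescale by $\sqrt T$. Put $a_t=\alpha_t\sqrt T$ and $V_{t,i}=Tv_{t,i}=\beta_2V_{t-1,i}+q_{t,i}^2$, and let

$$W_{t,i}=\sqrt{V_{t,i}}+\epsilon\sqrt T,\qquad \widetilde W_{t,i}=\sqrt{\beta_2V_{t-1,i}}+\epsilon\sqrt T,\qquad \tilde\lambda_{t,i}=a_t/\widetilde W_{t,i}.$$

Then $\lambda_{t,i}=a_t/W_{t,i}$, and $\tilde\lambda_{t,i}$ is predictable. The initial denominator is $W_0=w\sqrt T$, where $w=\sqrt{v_{\rm init}}+\epsilon$. Since $\beta_2^T\ge1/4$, for $0\le s<t<T$ we have

$$\max\{\widetilde W_{t,i},q_{t,i}\}\le W_{t,i}\le\widetilde W_{t,i}+q_{t,i},\tag{C.1}$$

$$\tfrac12W_{s,i}\le\widetilde W_{t,i}\le W_{s,i}+\Big(\sum_{s<r<t}q_{r,i}^2\Big)^{1/2},\tag{C.2}$$

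$$V_{t,i}\ge\tfrac14\Big(Tv_{\rm init}+\sum_{r\le t}q_{r,i}^2\Big).\tag{C.3}$$

We use one result of Jin et al. (2026b, Lemma C.1). Under Assumptions 3.1–3.2,
$$\|\nabla f(x)\|\le C(f(x)-f^*+1)^{\max\{1,1/(2-p)\}},$$
where $C$ depends only on $L_0,L_p,p$. Put $U=\Delta+1$, $\mathcal K=\{f-f^*\le U\}$ and $h_t=\nabla f(\theta_t)$. There is then a constant $G\ge\max\{1,L_p\}$ such that $\theta_t\in\mathcal K$ implies

$$\|h_t\|\le G,\qquad L_0+L_p\|h_t\|^p\le G,\qquad\mathbb E_{t-1}\|g_t\|^2\le G^2 .$$

For the rest of this appendix, assume that $Tv_{\rm init}\ge1$ and that $a_t=a$ for $t\le n_0$, where $n_0\le T-1$. Define

$$b=a\sqrt{d_*},\qquad z_t=\max_i\frac{q_{t,i}^2}{V_{t,i}}\in[0,1],\qquad Z_n=\sum_{t\le n}z_t,\qquad E_t=\sum_i\tilde\lambda_{t,i}h_{t,i}^2 .$$

**Lemma C.1 (Localized descent).** *Let $b\le1/(2G)$. There are a constant $C_1\ge4G^2$, depending only on $G,\beta_1$, and martingale differences $D_t$ with $|D_t|\le1$ and $\mathbb E_{t-1}D_t^2\le\frac14\mathbb E_{t-1}z_t$, such that the following holds. If $n\le n_0$ and $\theta_1,\dots,\theta_n\in\mathcal K$, then*

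$$f(\theta_{n+1})-f^*+\tfrac12\sum_{t\le n}E_t\le\Delta+C_1b\Big(1+\sum_{t\le n}(z_t+D_t)\Big).\tag{C.4}$$

*Proof.* Let $s_t=\lambda_t\odot m_t$. We have $\|\lambda_t\odot g_t\|\le b\sqrt{z_t}$, and $\lambda_{t,i}\le2\lambda_{k,i}$ for $k\le t$. Expanding the momentum and applying Jensen's inequality gives
$$\|s_t\|\le2b\le1/L_p,\qquad\sum_{t\le n}\|s_t\|^2\le4b^2Z_n .$$
From $W_{t,i}-\widetilde W_{t,i}\le q_{t,i}^2/\sqrt{V_{t,i}}$ and $\beta_2^{-1/2}-1\le1/T$ we get

$$0\le\tilde\lambda_{t,i}-\lambda_{t,i}\le\tilde\lambda_{t,i}z_t,\qquad|\lambda_{t,i}/\lambda_{t-1,i}-1|\le z_t+1/T.\tag{C.5}$$

Put $P_t=\langle h_t,s_t\rangle$ and $P_0=0$. The difference $P_t-\beta_1P_{t-1}-(1-\beta_1)\langle h_t,\lambda_t\odot g_t\rangle$ vanishes for $t=1$. For $t\ge2$ it equals
$$\beta_1\langle h_t-h_{t-1},s_{t-1}\rangle+\beta_1\langle h_t,(\lambda_t-\lambda_{t-1})\odot m_{t-1}\rangle ,$$
whose absolute value is at most $G\|s_{t-1}\|^2+2Gb(z_t+1/T)$. Sum over $t$, and use $|P_n|\le2Gb$ and $f(\theta_{t+1})\le f(\theta_t)-P_t+\frac G2\|s_t\|^2$. The result is
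$$f(\theta_{n+1})\le f(\theta_1)-\sum_{t\le n}I_t+C_1b(1+Z_n),\qquad I_t:=\langle h_t,\lambda_t\odot g_t\rangle+aG^2z_t,$$
for a suitable $C_1\ge4G^2$.

By (C.5) and Cauchy–Schwarz,
$$|h_{t,i}|\,\mathbb E_{t-1}\big[(\tilde\lambda_{t,i}-\lambda_{t,i})|g_{t,i}|\big]\le\tfrac12\tilde\lambda_{t,i}h_{t,i}^2+\tfrac12\tilde\lambda_{t,i}\,\mathbb E_{t-1}z_t\;\mathbb E_{t-1}g_{t,i}^2 .$$
Since $\tilde\lambda_{t,i}\le2a$, summing over $i$ gives $\mathbb E_{t-1}I_t\ge E_t/2$. Also $|I_t|\le2G^2b\sqrt{z_t}$. Take $D_t=(\mathbb E_{t-1}I_t-I_t)/(C_1b)$ if $\theta_t\in\mathcal K$, and $D_t=0$ otherwise. ∎

Let $X_t=z_t+D_t$. Given $u\ge1$, assume $b\le1/(C_1(1+u))$. Let $\nu$ be the first $n\le n_0$ with $\sum_{t\le n}X_t>u$, and let $\nu=\infty$ if there is none. Induction on (C.4) gives

$$f(\theta_{n+1})-f^*+\tfrac12\sum_{t\le n}E_t\le U\qquad(n<\nu,\ n\le n_0).\tag{C.6}$$

In particular, $\theta_t\in\mathcal K$ for $t\le\min\{\nu,n_0\}$.

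**Lemma C.2 (Exit probability).** *Take $u=u_\delta$ and $a=a_\delta$, where*

$$u_\delta=8d_*\log\Big(1+\frac{4G^2}{\delta v_{\rm init}}\Big)+4\log\frac4\delta,\qquad a_\delta=\frac1{C_1\sqrt{d_*}\,(1+u_\delta)}.\tag{C.7}$$

*Then $\mathbb P(\nu\le n_0)\le\delta/2$.*

*Proof.* The bound $e^x\le1+x+x^2$ for $|x|\le1$ gives $\mathbb E_{t-1}e^{(D_t-z_t)/4}\le1$. By Ville's inequality, with probability at least $1-\delta/4$ we have $\sum_{t\le n}D_t\le Z_n+4\log(4/\delta)$ for all $n\le n_0$.

By (C.3) and comparison with an integral,
$$Z_n\le4d_*\log\Big(1+\frac{\sum_{t\le n}\|g_t\|^2}{Tv_{\rm init}}\Big).$$
By Markov's inequality, the inner sum at $n=\min\{\nu,n_0\}$ is at most $4G^2T/\delta$ with probability at least $1-\delta/4$. On both events $\sum_{t\le n}X_t\le u_\delta$, so $\nu=\infty$. ∎

For $0<\gamma\le G$, let $\tau$ be the first $t$ with $\|h_t\|<\gamma$. Thus $\{\mathrm{Best}_T\ge\gamma^2\}=\{\tau>T\}$. Define

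$$N=\min\{\tau-1,\nu,n_0\},\quad S=\sum_{t\le N}\|g_t\|^2,\quad\Lambda=\frac{2U+G^2}{a\gamma^2},\quad\Sigma=2G^4\Lambda(W_0+\Lambda),\quad K=\frac{\sqrt T}\Lambda .$$

The event $\{t\le N\}$ is determined before step $t$.

**Lemma C.3 (Self-bounding).** *We have $N\le\Lambda(W_0+\sqrt S)$. Let $\Theta\ge1$, and let $\mathbb Q\ll\mathbb P$ satisfy $\mathbb E^{\mathbb Q}_{t-1}\|g_t\|^2\le\Theta G^2$ on $\{t\le N\}$. Then $\mathbb E^{\mathbb Q}S\le\Theta^2\Sigma$, and*

$$\mathbb Q(N\ge t)\le8G^4\Theta^2(T/t)^2\,(wK^{-3}+K^{-4})\qquad\text{for all real }t\ge2wT/K.\tag{C.8}$$

*Proof.* For $t\le N$, (C.2) gives $E_t\ge a\gamma^2/(W_0+\sqrt S)$. Apply (C.6) with $n=N-1$ and use $1\le G^2W_0/(a\gamma^2)$. This proves the first claim. It follows that
$$\mathbb E^{\mathbb Q}S\le\Theta G^2\,\mathbb E^{\mathbb Q}N\le\Theta G^2\Lambda\big(W_0+\sqrt{\mathbb E^{\mathbb Q}S}\big).$$
Solving this inequality gives $\mathbb E^{\mathbb Q}S\le\Theta^2\Sigma$. If $N\ge t\ge2\Lambda W_0$, then $S\ge t^2/(4\Lambda^2)$, and Markov's inequality gives (C.8). ∎

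## D Proof of Theorems B.1 and B.2

If $\gamma>G$, the first iterate already meets the target. So assume $\gamma\le G$. If $Tv_{\rm init}<1$, both theorems follow from $\mathrm{Best}_T\le G^2$ after enlarging $C$. Otherwise Appendix C applies with $n_0=T-1$, and

$$\mathbb P(\tau>T)\le\mathbb P(N=T-1)+\mathbb P(N=\nu).\tag{D.1}$$

*Proof of Theorem B.1.* Take $u=10$ and $c=1/(11C_1)$. Since $K$ is a constant multiple of $\bar\alpha\kappa$, we may assume $K\ge\max\{1,4w\}$. By (C.8) with $\mathbb Q=\mathbb P$, the first term of (D.1) is at most $CK^{-3}$.

For the second term, fix a real $t\in(0,T]$ and put $\Theta=T/t=e^{2\vartheta}$. We have
$$|X_s|\le2,\qquad\mathbb E_{s-1}X_s=\mathbb E_{s-1}z_s\ge0,\qquad\mathbb E_{s-1}X_s^2\le3\,\mathbb E_{s-1}z_s .$$
On $\{s\le N\}$ we also have $\mathbb E_{s-1}z_s\le4G^2/(Tv_{\rm init})$. Jensen's inequality and the bound $e^{\vartheta x}\le1+\vartheta x+\Theta x^2/4$ for $|x|\le2$ then give
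$$1\le\mathbb E_{s-1}e^{\vartheta X_s}\le\exp(C\Theta/T).$$

Define a probability measure by
$$\frac{d\mathbb Q}{d\mathbb P}=\prod_{s\le N}\frac{e^{\vartheta X_s}}{\mathbb E_{s-1}e^{\vartheta X_s}} .$$
Each factor is at most $\Theta$, so Lemma C.3 applies to $\mathbb Q$. On $\{N=\nu\le2t\}$ the density is at least $e^{10\vartheta-2C}=e^{-2C}(T/t)^5$. With $t_0=2wT/K$, this yields
$$\mathbb P(N=\nu\le t_0)\le CK^{-5},$$
$$\mathbb P(N=\nu\in[t,2t])\le C(t/T)^5\,\mathbb Q(N\ge t)\le C(t/T)K^{-3}\qquad(t_0\le t\le T).$$
Summing over $t=2^jt_0\le T$ gives $\mathbb P(N=\nu)\le CK^{-3}$. ∎

*Proof of Theorem B.2.* Lemma C.2 bounds the second term of (D.1) by $\delta/2$. Here $w\le2\delta^{1/4}$. Choose $\gamma$ so that $K=C\delta^{-1/4}$ with $C$ large. Then (C.8) bounds the first term by $\delta/2$. Finally, $\gamma^2=(2U+G^2)K/(a_\delta\sqrt T)$ and $a_\delta^{-1}\le Cd_*^{3/2}\ell$. ∎

## E Proof of Theorem B.3

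We drop coordinate indices and put $\gamma^2=\kappa/\sqrt T$. The constants $c,C$ do not depend on $C_*$, which is chosen large at the end. As before, we may assume $\gamma\le G$, so that $T\ge\kappa^2/G^4$.

We have $a_\delta\ge c/\ell$ and $J\le C\ell\log C_*$. For large $C_*$ it follows that

$$Tv_{\rm init}\ge1,\qquad\frac T{2J}\le n_0\le\frac{T-1}J,\qquad W_0\ge\frac{C_*}{\gamma^2}\ge2\gamma,\qquad J\Lambda\le W_0 .\tag{E.1}$$

Put
$$\bar\kappa=\frac\kappa{32J}\ge\frac{cC_*}{\log C_*}\,\ell\,\delta^{-1/10},\qquad\bar Y=c_2\bar\kappa^2 ,$$
where $c_2\in(0,1]$ satisfies $4LG^2c_2\le1$ and $64L\sigma^2c_2\le1$. For large $C_*$ we have $\bar Y\ge2U$. The potential is
$$Y_t=f(\theta_t)-f^*+\frac{\gamma^2}4\sum_{s<t}\tilde\lambda_s .$$

### E.1 The first phase

The learning rate is constant for $t\le n_0$, so Appendix C applies. Let $\mathcal A=\{\nu>n_0,\ \tau>n_0\}$. By Lemma C.2, it suffices to prove $\mathbb P(\mathcal A,\ \tau>T)\le\delta/2$.

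On $\mathcal A$ we have $N=n_0$, and $Y_{n_0+1}\le U$ by (C.6). Lemma C.3 and (E.1) give

$$\mathbb ES\le CW_0^2,\qquad T\,\mathbb P(\mathcal A)\le2J\,\mathbb EN\le CJ\Lambda W_0\le CW_0^2 .\tag{E.2}$$

### E.2 One step of the warm-up

Call a step $t\in(n_0,Jn_0]$ *active* if $\mathcal A$ holds, $t<\tau$, and $Y_s<\bar Y$ for all $n_0<s\le t$. This event is determined before step $t$.

For $t-n_0\le s<t$, the schedule and (C.2) give $\tilde\lambda_s\ge\tilde\lambda_t/4$. Hence $Y_t\ge n_0\gamma^2\tilde\lambda_t/16$. At an active step, therefore,

$$\tilde\lambda_t\le\frac{Y_t}{\bar\kappa\sqrt T}\le\frac{c_2\bar\kappa}{\sqrt T}\le\frac1{4L}.\tag{E.3}$$

Fix an active step and omit the index $t$. Let $\xi=g-h$. Following Ward et al. (2020), introduce a predictable surrogate:
$$\widehat W=\sqrt{\beta_2V_{t-1}+\|h\|^2}+\epsilon\sqrt T,\qquad\hat\lambda=a_t/\widehat W .$$
Since $|W-\widehat W|\le\|\xi\|$ and $\|h\|\le\widehat W$,
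$$|\lambda-\hat\lambda|\le2\hat\lambda\|\xi\|/W_0,\qquad\|\lambda g-\hat\lambda h\|\le2\tilde\lambda\|\xi\| .$$
Using $\|h\|\ge\gamma$, (E.1) and (E.3), we obtain

$$
\begin{aligned}
\mathbb E_{t-1}[\lambda\langle h,g\rangle]&\ge\hat\lambda\|h\|^2\Big(1-\frac{2(\sigma+\sigma^2/\gamma)}{W_0}\Big)\ge\tfrac34\hat\lambda\|h\|^2,\\
\tfrac L2\|\lambda g\|^2&\le\tfrac14\hat\lambda\|h\|^2+Q,\qquad Q:=4L\tilde\lambda^2\|\xi\|^2,\\
\hat\lambda\|h\|^2&\ge\frac{a_t\|h\|^2}{\widetilde W+\|h\|}\ge\frac{a_t\gamma^2}{\widetilde W+\gamma}\ge\tfrac12\tilde\lambda\gamma^2 .
\end{aligned}
$$

Let $M=\mathbb E_{t-1}[\lambda\langle h,g\rangle]-\lambda\langle h,g\rangle$. Smoothness and $\|h\|^2\le2LY_t$ now give

$$Y_{t+1}\le Y_t+M+Q,\qquad\mathbb E_{t-1}M^2\le8L\sigma^2\tilde\lambda^2Y_t,\qquad\mathbb E_{t-1}Q\le4L\sigma^2\tilde\lambda^2.\tag{E.4}$$

The step has length at most $a_t$, so $f(\theta_{t+1})-f^*\le2(f(\theta_t)-f^*)+La_t^2$. Together with $\gamma^2\tilde\lambda_t/4\le4Y_t$, this gives the pathwise cap

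$$Y_{t+1}\le6Y_t+La_t^2 .\tag{E.5}$$

### E.3 A truncated quadratic potential

Let $\phi(y)=[y-U]_+^2$ and $\Psi_{n_0+1}=0$. Set $\Psi_{t+1}=\phi(\min\{Y_{t+1},\bar Y\})$ if step $t$ is active, and $\Psi_{t+1}=\Psi_t$ otherwise. At an active step, $\Psi_t=\phi(Y_t)$.

Put $y_t=\min\{\bar Y,6Y_t+La_t^2\}\ge Y_t$. Let $\phi_t$ agree with $\phi$ up to $y_t$ and continue along its tangent. Then $0\le\phi_t'\le2y_t$, and $\phi_t'$ is $2$-Lipschitz. By (E.4) and (E.5),
$$\Psi_{t+1}\le\phi_t(Y_t+M+Q)\le\Psi_t+\phi'(Y_t)M+M^2+2y_tQ .$$
Hence $\mathbb E_{t-1}\Psi_{t+1}-\Psi_t\le16L\sigma^2\tilde\lambda_t^2y_t$. We bound this increment in two cases.

- If $Y_t\ge2U$, then $Y_t^2\le4\Psi_t$. By (E.3) and $y_t\le\bar Y$, the increment is at most $\Psi_t/T$.
- If $Y_t<2U$, then $a_t\ge c/\ell$ gives $y_t\le C\ell^2a_t^2=C\ell^2\tilde\lambda_t^2\widetilde W_t^2$. By (E.3), the increment is at most $C\ell^2\widetilde W_t^2/(\bar\kappa^4T^2)$.

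Let $\pi_t=\max_{n_0<s\le t}\mathbb E\Psi_s$. At an active step $s$ we have $\mathbb E_{s-1}\|g_s\|^2\le2LY_s+\sigma^2\le C(1+\Psi_s)$. By (C.2) and (E.2),

$$\mathbb E\big[\widetilde W_t^2\,\mathbf 1\{t\text{ active}\}\big]\le2W_0^2+2\,\mathbb ES+CT(\mathbb P(\mathcal A)+\pi_t)\le CT(\delta^{1/5}+\pi_t).\tag{E.6}$$

For large $C_*$ we conclude that
$$\pi_{t+1}\le\Big(1+\frac2T\Big)\pi_t+\frac{C\ell^2\delta^{1/5}}{\bar\kappa^4T},\qquad\text{and hence}\qquad\pi_{Jn_0}\le\frac{C\ell^2\delta^{1/5}}{\bar\kappa^4}.$$

On $\mathcal A\cap\{\tau>T\}$, either $\Psi_{Jn_0}\ge\bar Y^2/4$ or step $Jn_0$ is active. For large $C_*$, the first event has probability at most $C\ell^2\delta^{1/5}\bar\kappa^{-8}\le\delta/4$.

On the second event, (E.3) forces $\widetilde W_{Jn_0}\ge2^{J-1}a_\delta\sqrt T/\bar\kappa$. By (E.6) and Markov's inequality, its probability is at most $C\ell^2\bar\kappa^24^{-J}\le C\kappa^{-11}\le\delta/4$. ∎

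## F Proof of Propositions B.1 and B.2

Until Appendix F.5, constants depend only on $\beta_1$ and $\Gamma$. Assume $\gamma\le1$, and put
$$\varrho=8\Gamma,\qquad C_0=\frac{4\varrho}{1-\beta_1}.$$

Under (R2), each of the tails $\sum_{t\ge s}\beta_1^t\alpha_t$ is at most $1-1/\Gamma$ times the preceding one. Together with (C.2), this gives

$$\sum_{j\ge0}\beta_1^j\lambda_{s+j,i}\le2\Gamma\lambda_{s,i},\qquad\beta_1^j\lambda_{s+j,i}\le2\Gamma(1-1/\Gamma)^j\lambda_{s,i}.\tag{F.1}$$

When $\beta_1=0$, and in particular under (R1), both bounds are immediate with the convention $0^0=1$.

### F.1 The objective

Let $\psi(u)=\int_{-\infty}^u\min\{1,[2-|r|]_+\}\,dr$. Then $0\le\psi\le3$, $\psi(0)=3/2$, and $\psi'=1$ on $[-1,1]$.

Let $\chi$ be the even $C^1$ function that equals $0$ on $[0,\frac13]$ and $1$ on $[\frac23,\infty)$, with $\chi''=36$ on $(\frac13,\frac12)$ and $\chi''=-36$ on $(\frac12,\frac23)$.

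The *levels* are $1,\varrho,\varrho^2,\dots$. Write $x,y$ for the first two coordinates of $\theta\in\mathbb R^4$. Start at $\theta_1=0$, and define

$$F_R(x)=R^2\psi(\gamma x/R^2),\qquad f(\theta)=F_1(x)+\sum_{j\ge1}\chi(y/\varrho^j)\big(F_{\varrho^j}(x)-F_{\varrho^{j-1}}(x)\big).$$

The transition strips in $y$ are disjoint. On each strip, $f$ is a convex combination of two consecutive $F_R$. Thus $f\ge0$, $f(0)=3/2$ and $f\in C^1$. Almost everywhere $|f_{xx}|\le1$, $|f_{xy}|\le1$ and $|f_{yy}|\le108$, so $\nabla f$ is $110$-Lipschitz.

*Shelf* $1$ is $\{y=0\}$. For a level $R>1$, shelf $R$ is $\{\frac23R\le|y|\le\frac13\varrho R\}$. By construction,

$$\nabla f(\theta)=(\gamma,0,0,0)\quad\text{if }y\text{ is on shelf }R\text{ and }\gamma|x|\le R^2.\tag{F.2}$$

### F.2 Scripted runs

We first feed the algorithm history-dependent samples with conditional mean $(\gamma,0,0,0)$. Lemma F.1 then converts this script into an oracle. The script maintains a nondecreasing level $R_t$, with $R_1=1$. Put

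$$\omega_t=\max\{1,\widetilde W_{t,2}\},\qquad\omega_t'=\max\{1,\widetilde W_{t,1}\},\qquad\eta_t=a_t/\omega_t .$$

The last two coordinates of every sample are $\pm(z,\sqrt{1-z^2})$, with a fresh fair sign and a number $z\in(0,1)$ chosen in Lemma F.1. The first two coordinates take one of two forms.

**Quiet step.** Return $(\gamma,0)$ and keep the level.

**Kick of size $H\ge1$.** Define the reach of the kick as
$$r_t(H)=\tfrac14(1-\beta_1)\,\eta_t\min\{H,\omega_t\}.$$
If $r_t(H)\ge\varrho R_t$, let $R_{t+1}$ be the largest level not exceeding $r_t(H)$. Otherwise let $R_{t+1}=R_t$. Return $g_{t,1}=\pm H$ with probabilities $(1\pm\gamma/H)/2$. Return $g_{t,2}=\pm b_t$ with an independent fair sign. If the level is unchanged, take $b_t=0$. Otherwise choose $b_t$ so that
$$(1-\beta_1)\lambda_{t,2}b_t=R_{t+1}.$$

Such a $b_t$ exists by continuity, since the left side vanishes at $b_t=0$.

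- For Adam, the value $b_t=\min\{H,\omega_t\}$ gives $W_{t,2}\le2\omega_t$, so the left side is at least $r_t(H)$.
- For Adam-Norm, the value $b_t=H$ gives $W_{t,2}\le3\max\{H,\omega_t\}$, with the same conclusion.

We may therefore take $b_t\le H$, and for Adam also $b_t\le\omega_t$.

Since $|g_{t,1}|\ge|g_{t,2}|$ at every step, we have $\widetilde W_{t,1}\ge\widetilde W_{t,2}$. In a kick, $W_{t,1}\ge\max\{H,\omega_t'\}$ and $R_{t+1}\ge r_t(H)/\varrho$. Hence every kick satisfies

$$\lambda_{t,1}H\le\eta_t\min\{H,\omega_t\}\le C_0R_{t+1}.\tag{F.3}$$

A *script* uses coins to choose among finitely many such steps at each history, before drawing the signs. We require $\mathbb E_{t-1}H^2\le3$, counting a quiet step as $H=1$.

**Lemma F.1 (Realization).** *For every script there is an oracle that forms an instance in $\mathcal C$ with $f$, and for which $\mathbb P(\mathrm{Best}_T=\gamma^2)$ is at least the probability that the scripted run satisfies*

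$$\gamma|x_t|\le R_t^2\qquad\text{for all }t\le T.\tag{F.4}$$

*Proof.* First, $y_t$ is always on shelf $R_t$. By (F.1), the sample that raises the level to $R$ contributes between $R$ and $2\Gamma R$ in absolute value to every later $y_t$. All earlier samples together contribute at most $2\Gamma R/(\varrho-1)\le R/3$.

Next, the histories form a finite tree. We choose $z$ separately for each outcome, in order of depth, so that all nodes have different third coordinates. The next third coordinate is a real-analytic function $\varphi$ of $g_{t,3}\in[-1,1]$. For Adam-Norm this uses $g_{t,3}^2+g_{t,4}^2=1$. Since $\alpha_t>0$, we have $\varphi(z)\ne\varphi(-z)$ for $z\ne0$. Thus $\varphi$ takes each value finitely often on $[-1,1]$, and all but finitely many $z$ avoid the coordinates already used.

Now define the oracle. If $\theta$ is the position of a nonterminal node and $\nabla f(\theta)=(\gamma,0,0,0)$, it draws from that node's distribution using a uniform seed. Everywhere else it returns $\nabla f(\theta)$. This oracle is unbiased, has variance at most $2\cdot3+1=7$, and depends only on $\theta$ and the seed. By (F.2), the true run follows the script as long as (F.4) holds. ∎

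To verify (F.4), we split $x_t$ into drift and noise. Let $\xi_s=g_{s,1}-\gamma$. For a set $I$ of steps, define

$$A_t=\gamma^2\sum_{r<t}\lambda_{r,1},\qquad\Phi_t=\frac{A_t^2}{R_t^4},\qquad\mathcal M_t^I=(1-\beta_1)\sum_{r<t}\lambda_{r,1}\sum_{s\in I,\,s\le r}\beta_1^{r-s}\xi_s .$$

For any partition of the kicks into sets $I$,

$$\gamma|x_t|\le R_t^2\sqrt{\Phi_t}+\gamma\sum_I|\mathcal M_t^I|.\tag{F.5}$$

By (F.1) and (F.3), a single kick of any size at time $s$ satisfies

$$\sqrt{\Phi_{s+1}}\le\sqrt{\Phi_s}+C_0\gamma^2,\qquad|\mathcal M_t^{\{s\}}|\le4\Gamma C_0R_t\quad\text{for all }t.\tag{F.6}$$

### F.3 Routine steps

Let $H_t^*=C_0R_t/\eta_t$. A *routine step* is defined by three cases.

- **(a)** If $H_t^*>\omega_t$, kick with size $1$. The level is unchanged.
- **(b)** If $1<H_t^*\le\omega_t$, kick with size $H_t^*$ with probability $(H_t^*)^{-2}$. This multiplies the level by $\varrho$. Otherwise kick with size $1$, which leaves it unchanged.
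- **(c)** If $H_t^*\le1$, kick with size $1$. The level rises.

A routine step has $\mathbb E_{t-1}H^2\le2$ and $\mathbb E_{t-1}g_{t,2}^2\le1$.

Call a block $I=[k_0,k_1]$ of routine steps *tame* if $\gamma|\mathcal M_t^I|\le R_t^2/(40\Gamma)$ for all $t\le k_1+1$. For later $t$, (F.1) gives
$$|\mathcal M_t^I|\le|\mathcal M^I_{k_1}|+2\Gamma|\mathcal M^I_{k_1+1}-\mathcal M^I_{k_1}| .$$
Whatever steps follow it, a tame block therefore satisfies

$$\gamma|\mathcal M_t^I|\le R_t^2/8\qquad\text{for all }t\le T.\tag{F.7}$$

**Lemma F.2 (Routine blocks).** *Condition on the history before a block $I=[k_0,k_1]$ of routine steps, and put*
$$\mathcal D=\mathbb E\sum_{t\in I}e_t,\qquad e_t=\frac{\gamma^2}{R_t\omega_t'}+\frac{\gamma^4\omega_t^2}{(R_t\omega_t')^2}.$$
*For every $0<u\le1$,*
$$\mathbb P\Big(\max_{k_0\le t\le k_1+1}\Phi_t>u\Big)\le\frac{\Phi_{k_0}+C\mathcal D}u,\qquad\mathbb P(I\text{ is not tame})\le C(\gamma^2+\mathcal D).$$

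*Proof. Drift.* We have $A_{t+1}\le A_t+\mu$, where $\mu=\gamma^2\eta_t\omega_t/\omega_t'$. We claim that $\mathbb E_{t-1}\Phi_{t+1}\le\Phi_t+Ce_t$ whenever $\Phi_t\le1$.

In case (a), $\mu/R_t^2\le C_0\gamma^2/(R_t\omega_t')\le C_0$, and the claim follows by expanding the square.

In case (b), let $q=(H_t^*)^{-2}$. Then
$$\mathbb E_{t-1}\Phi_{t+1}\le\Big(1-\frac q2\Big)\frac{(A_t+\mu)^2}{R_t^4}\le\Phi_t+\frac{2\mu^2}{qR_t^4}=\Phi_t+\frac{2C_0^2\gamma^4\omega_t^2}{(R_t\omega_t')^2}.$$

In case (c), $R_{t+1}\ge\max\{\varrho R_t,\eta_t/C_0\}$. So $\Phi_{t+1}\le2(A_t^2+\mu^2)/R_{t+1}^4$ obeys the same final bound.

Stopping when $\Phi_t$ first exceeds $u$ proves the first inequality.

*Noise.* Let $H_s$ be the realized kick size, and put $\mathcal V=\sum_{s\in I}\lambda_{s,1}^2H_s^2/R_{s+1}^4$. In case (a), the summand is at most $C_0^2/(R_s\omega_s')$. In cases (b) and (c), its conditional mean is at most
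$$2C_0^2R_s^{-2}\,\mathbb P_{s-1}(R_{s+1}>R_s).$$
Each level is left at most once, so $\gamma^2\,\mathbb E\mathcal V\le C(\gamma^2+\mathcal D)$.

For $j\ge0$ and $n\le k_1-j$, let
$$\mathcal N_n^{(j)}=\sum_{s=k_0}^n\frac{\beta_1^j\lambda_{s+j,1}\,\xi_s}{R_{s+1}^2}.$$
These are martingales. Under (R1) only $j=0$ is present, and we reveal the coins of each step before its signs. Under (R2) the coins alone determine $\lambda_{t,1}$, $H_t$ and $R_t$, and we condition on all coins of the block.

The levels are nondecreasing, so summation by parts gives
$$|\mathcal M_t^I|\le2R_t^2\sum_j\max_n|\mathcal N^{(j)}_n|\qquad(t\le k_1+1).$$
By Doob's inequality and (F.1), the $j$-th maximum has $L^2$ norm at most $4\Gamma(1-1/\Gamma)^j(\mathbb E\mathcal V)^{1/2}$. Minkowski's and Markov's inequalities complete the proof. ∎

### F.4 Proof of Proposition B.2

We choose a small constant $c_1\le1/2$, then a large constant $M$, and finally a small $\gamma_0$. The scripts are assembled from three stages. If a stage fails, all remaining steps are quiet. Each step adds at most one kick of size $H$, with probability $H^{-2}$, to a routine or quiet step. Thus $\mathbb E_{t-1}H^2\le3$ throughout.

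**Opening with size $H\ge\sqrt T$.** Let $n_1=\lfloor c_1\gamma^{-4}\rfloor\le T/2$. At each step $t\le n_1$, an independent coin triggers a kick of size $H$ with probability $H^{-2}$. This ends the stage. Otherwise the step is routine. The stage fails if no coin triggers. It succeeds with probability at least

$$\frac{n_1}{2H^2}\ge\frac{cT}{\kappa^2H^2}.\tag{F.8}$$

Condition on the trigger time $k$. The preceding steps form a routine block with $\Phi_1=0$. By (C.2) and (C.3), $\omega_t'\ge c\sqrt t$. Hence
$$\mathcal D\le C(\gamma^2\sqrt{n_1}+\gamma^4n_1)\le C\sqrt{c_1}.$$
By Lemma F.2, with conditional probability at least $3/4$ the block is tame and $\sqrt{\Phi_t}\le1/16$ for all $t\le k$.

**Waiting.** This stage is used only when $\widetilde W_{t,2}\ge1$ throughout, so that $\lambda_{t,1}\le\eta_t$. Call a step *eligible* if $\eta_t\ge1/(16\gamma^2T)$. At an eligible step, kick with size
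$$H_t=\max\{1,M\kappa/\eta_t\}$$
with probability $H_t^{-2}$. This ends the stage. All other steps are quiet.

The stage fails once $\gamma^2\sum\eta_t$, summed over its quiet steps, exceeds $1/8$. Otherwise it succeeds, either by kicking or by reaching the horizon. In a successful stage the quiet steps add at most $1/8$ to $\sqrt{\Phi_t}$.

Generate the all-quiet continuation first, and flip the coins afterwards. If this continuation leads to failure, its eligible steps up to the failure satisfy $\sum\eta_t\ge1/(16\gamma^2)$. By Cauchy–Schwarz, $\sum\eta_t^2\ge1/(256\kappa^2)$, so $\sum H_t^{-2}\ge1/(256M^2\kappa^4)$. From any starting history, therefore,

$$\mathbb P(\text{waiting succeeds})\ge c\kappa^{-4}.\tag{F.9}$$

**Closing.** After the kick that ends the last preceding stage, at time $k$, all steps are routine. We show below that this block has $\mathcal D\le C/M$.

On the events described above, (F.6) gives $\sqrt{\Phi_t}\le\frac1{16}+\frac18+2C_0\gamma^2\le\frac14$ for $t\le k+1$. By Lemma F.2 with $u=1/4$, with conditional probability at least $1/2$ the closing block is tame and $\sqrt{\Phi_t}\le1/2$ throughout. Then (F.5)–(F.7) give
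$$\frac{\gamma|x_t|}{R_t^2}\le\frac12+\frac18+\frac18+8\Gamma C_0\gamma\le1 ,$$
which is (F.4). If waiting succeeds by reaching the horizon, the same bound holds without a closing block.

It remains to choose the stages and bound $\mathcal D$ for the closing block.

*Adam.* For $t>k$, (C.2) gives $R_t\omega_t'\ge R_{k+1}W_{k,1}/2$. Since $W_{k,2}\le2\omega_k$, it also gives $\mathbb E_k\omega_t^2\le8\omega_k^2+2T$. Hence $\mathcal D\le C/M$ provided that

$$R_{k+1}W_{k,1}\ge\frac{M\kappa}{2C_0}\max\{\omega_k,\sqrt T\}.\tag{F.10}$$

- If $w\le1$, use an opening with $H=M\kappa\sqrt T$, followed by the closing. Given the trigger time, $\mathbb E\omega_k^2\le4T$. So $\omega_k\le4\sqrt T$ and the good event of the opening hold together with conditional probability at least $1/2$. Then $W_{k,1}\ge H$ gives (F.10). By (F.8), the total probability is at least $c\kappa^{-4}$.
- If $w>1$, wait from the first step and then close. Here $\widetilde W_{t,2}\ge\sqrt T/2\ge1$. By (F.3), $R_{k+1}W_{k,1}\ge a_kH_k/C_0\ge M\kappa\omega_k/C_0$, which gives (F.10). By (F.9), the total probability is at least $c\kappa^{-4}$.

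*Adam-Norm.* Use an opening with $H=32M\kappa^2\sqrt T$, then wait, then close. After the opening,
$$\omega_t=\omega_t'\ge16M\kappa^2\sqrt T .$$
Every eligible step therefore has $H_t\le\omega_t$. If the waiting stage ends with a kick at time $k$, then (F.3) gives $R_{k+1}\ge M\kappa/C_0$. Consequently
$$\mathcal D\le\frac1{16M\kappa}+\frac{C_0^2}{M^2}\le\frac CM .$$
By (F.8) and (F.9), the total probability is at least $c\kappa^{-6}\kappa^{-4}=c\kappa^{-10}$.

Lemma F.1 completes the proof for both methods. ∎

### F.5 Proof of Proposition B.1

Constants may now depend on $w$. A constant learning rate $a/\sqrt T$ satisfies (R2) with $\Gamma=1/(1-\beta_1)$. Let $n=\lceil wT/(8a\kappa)\rceil$. Since $\lambda_{t,1}\le2a/W_0$, any $n-1$ quiet steps contribute at most $1/4$ to $A_t$. If $n\ge T$, the all-quiet script satisfies (F.4) surely.

Otherwise, for a large constant $M$, let $H=\max\{1,M\sqrt T\,\Xi\}$, where
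$$\Xi=\begin{cases}a\kappa,&a\le1,\\ \kappa/a,&1<a\le\kappa,\\ \sqrt{\kappa/a},&a>\kappa.\end{cases}$$
At each of the first $n$ steps, kick with size $H$ with probability $H^{-2}$, unless a kick has already occurred. All other steps are quiet.

A kick occurs with probability at least $\frac12\min\{1,n/H^2\}$. If $H>1$, then in the three cases $n/H^2$ is at least a constant multiple of $(a\kappa)^{-3}$, $a\kappa^{-3}$ and $\kappa^{-2}$, respectively. So the probability is always at least $c\kappa^{-3}$.

Suppose the kick occurs at time $k$, and write $\lambda=\lambda_{k,1}$. The steps from $k$ onward add at most $2\kappa\sqrt T\lambda$ to $A_t$. By (F.3), $R_{k+1}\ge\max\{1,\lambda H/C_0\}$. These steps therefore add to $\sqrt{\Phi_t}$ at most
$$2\kappa\sqrt T\,\min\Big\{\lambda,\ \frac{C_0^2}{\lambda H^2}\Big\}.$$
If $a\le1$, use $\lambda\le a/H$ in the first entry. If $a>1$, use $\lambda\ge ca/(\sqrt T+H)$, which follows from (C.1) and (C.2), in the second entry. In both cases the expression is at most $C/M$.

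For large $M$ and small $\gamma_0$, (F.5) and (F.6) now give (F.4). Lemma F.1 completes the proof. ∎
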